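# Differentiable Top-$k$ Operator with $k+\frac12\ln(1/\delta)$ Softmaxes

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard top-$k$ and softmax can both be evaluated block by block. The first needs the $k$ best scores of each block, and the second needs one normalizing constant. The SOFT top-$k$ operator of Xie et al. (2020) couples all scores through an entropic optimal transport problem, and we ask how many numbers it needs.

We show that on every input it agrees with a linear combination of $m$ softmaxes at fixed temperatures, up to entrywise relative error $2(k/(2m-k))^m\le 2e^{-2(m-k)}$. This is sharp up to an absolute constant. The $m$ normalizing constants, which add across blocks, determine the operator's threshold at the same exponential rate. No continuous summary improves the overhead $m-k$ by more than a constant factor. The upper bounds do not depend on the number of scores, their range, or the regularization. As applications, we obtain one-pass algorithms for soft $k$-nearest neighbors and top-$k$ attention, and a sharp bound for the conjugate gradient method in terms of effective dimension.

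## 1 Introduction

In retrieval, decoding and attention, the scores to be compared are often produced in blocks and never stored together. For hard top-$k$ this is harmless, since each block can be replaced by its $k$ best scores. For softmax, a block affects the others only through its normalizing constant. This fact underlies online softmax and FlashAttention (Milakov and Gimelshein, 2018; Dao et al., 2022).

The SOFT top-$k$ operator (Xie et al., 2020) is a differentiable replacement for hard top-$k$, used for nearest neighbor classification and sparse attention. It has neither property. Every score receives positive mass, so none can be discarded. The mass depends nonlinearly on a threshold that is known only after the last block, and the Sinkhorn algorithm finds this threshold by reading all scores in every iteration. This raises a question:

> *How many numbers must be kept from a block of scores in order to compute SOFT top-$k$?*

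In Section 2 we show that the answer for accuracy $\delta$ is
$$
k+\Theta\!\left(\frac{L}{\ln(2+L/k)}\right),\qquad L=\ln(1/\delta).
$$
Differentiability therefore costs only an additive term over hard top-$k$. A summary of this size consists of softmax normalizers at the temperatures $\epsilon/2,\epsilon/4,\epsilon/6,\dots$, where $\epsilon$ is the regularization parameter. It involves no comparison between scores. For this summary we find the exact exponential rate. In particular, when $1\ll L\ll k$, it takes $k+(\frac12+o(1))L$ normalizers.

In Section 3 we give explicit algorithms. We apply the results to $k$NN and top-$k$ attention in Section 4, and to ridge regression in Section 5. The main tool is an extremal inequality for polynomial interpolation, which we derive from the Schwarz–Pick lemma.

**Notations.** $T_M$ is the Chebyshev polynomial of degree $M$. For real $0<\kappa\le m$, let
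$$
\eta(\kappa,m)=\Big(\frac{\kappa}{2m-\kappa}\Big)^m .
$$
We abbreviate $\eta=\eta(k,m)$ and $r=m-k$. Differentiation gives
$$
2\le \partial_\kappa\ln\eta(\kappa,m)\le 2m/\kappa. \tag{1}
$$
Since $\eta(m,m)=1$, it follows that $\eta\le e^{-2r}$.

## 2 Summarizing the SOFT Top-$k$ Operator

### 2.1 Problem Statement

A *block* is a finite list of real scores. An *input* is a block $\mathcal X=(x_i)_{i=1}^n$ with $n>k\ge1$. As in Xie et al. (2020), the operator selects the smallest scores. Let $\Gamma\in\mathbb R_{\ge0}^{n\times2}$ minimize
$$
\sum_i\big(x_i^2\Gamma_{i1}+(x_i-1)^2\Gamma_{i2}\big)+\epsilon\sum_{i,j}\Gamma_{ij}\ln\Gamma_{ij},
$$
subject to row sums $1/n$ and column sums $k/n$ and $(n-k)/n$. The output of SOFT top-$k$ is $A_i^\epsilon=n\Gamma_{i1}$.

Define the *weights* $w_i=e^{-2x_i/\epsilon}$, and for $s>0$ let
$$
A_i(s)=\frac{w_i}{s+w_i},\qquad S(s)=\sum_iA_i(s).
$$
The following description is standard (compare Amos et al., 2019).

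**Proposition 1.** *We have $A^\epsilon=A(s_*)$, where the threshold $s_*$ is the unique solution of $S(s_*)=k$. For every $s>0$, $\|A(s)-A^\epsilon\|_1=|S(s)-k|$.*

*Proof.* By the optimality conditions, $\Gamma_{i1}/\Gamma_{i2}$ is a constant multiple of $e^{-(x_i^2-(x_i-1)^2)/\epsilon}$, and hence of $w_i$. The marginal constraints give the first claim. All $A_i(s)$ decrease strictly in $s$, which gives uniqueness and the second claim. ∎

### 2.2 SOFT Top-$k$ as a Combination of Softmaxes

The vector $\mathrm{softmax}(-2j\mathcal X/\epsilon)$ has entries $w_i^j/Z_j$, where
$$
Z_j=\sum_i w_i^j .
$$

**Theorem 1.** *Let $m\ge k$. For every input there are real coefficients $\beta_1,\dots,\beta_m$ such that*
$$
\Big|\sum_{j=1}^m\beta_j\,\mathrm{softmax}_i(-2j\mathcal X/\epsilon)-A_i^\epsilon\Big|\le2\eta\,A_i^\epsilon\qquad\text{for all }i .
$$
*For every $k$, $m$ and $\epsilon$, the statement is false if $2\eta$ is replaced by $e^{-2}\eta$.*

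For example, $k+8$ softmaxes always give relative error below $2.3\times10^{-7}$ in every entry. The coefficients depend on the input and may be negative. The proofs of this theorem and the next two are in Appendix A.

### 2.3 Merging by Addition

The normalizers $Z_1,\dots,Z_m$ of a union of blocks are the sums of those of the blocks. They can thus be merged in any order, and merging adds no error. Let $E(k,m)$ be the infimum, over all rules $(Z_1,\dots,Z_m)\mapsto\hat s$, of the supremum of $\|A(\hat s)-A^\epsilon\|_1$ over all inputs.

**Theorem 2.** *For all $m>k$ and $\epsilon>0$,*
$$
10^{-4}\,\eta\;\le\;E(k,m)\;\le\;44\,(r+1)^3\,\eta .
$$

Hence $k+\frac12L+O(\ln L)$ normalizers always suffice. Since $\ln(1/\eta)=2r\,(1+O(r^2/m^2))$ for $r\le k$, the constant $\frac12$ is exact when $L\to\infty$ and $L/k\to0$.

Gauss quadrature spends two moments on each atom of a measure, which suggests that $2k$ normalizers are needed. The proof saves this factor of two by using that scores have integer multiplicities.

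### 2.4 Lower Bound for Arbitrary Summaries

A *summary of size $m$* is a map $\Phi$ from blocks to $\mathbb R^m$ that is continuous on blocks of each length. It need not be additive or symmetric. A *decoder* is an arbitrary function of $\Phi(\mathcal X)$ and a second block $\mathcal Y$. Below, $A^\epsilon$ is the output on $\mathcal X\cup\mathcal Y$.

**Theorem 3.** *Let $m\ge k$, $p=\min(k,r+1)$ and $M=p+r+1$. In each of the following situations,*
$$
\delta\ge\frac1{104}\Big(\frac{p}{144M}\Big)^{M}.
$$

*(a) The summary has size $m$, and the decoder always returns the entries of $A^\epsilon$ on $\mathcal Y$ within $\delta$ in $\ell_1$.*

*(b) Each score carries a vector $v_i\in[-1,1]^d$. The summary is also continuous in these vectors and has size less than $d(m+1)$. The decoder always returns $\sum_iA_i^\epsilon v_i$ within $\delta$ in $\ell_\infty$.*

In particular, no summary of finite size is exact.

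**Corollary 1.** *For $\delta$ below an absolute constant, the least size of a summary achieving accuracy $\delta$ in (a) is $k+\Theta\big(L/\ln(2+L/k)\big)$, with absolute implied constants.*

*Proof.* For the upper bound, the decoder adds the normalizers of $\mathcal Y$ to those of $\mathcal X$ and applies Theorem 2, where $\ln(1/\eta)\ge r\ln(2+r/k)$. For the lower bound, pad the summary so that $m\ge k$. For small $\delta$, Theorem 3 forces $r\ge1$ and $L=O(r\ln(2+r/k))$. Solving for $r$ gives the claim. ∎

## 3 Efficient Implementation

The rule behind Theorem 2 is not explicit. With twice as many scalars we obtain an explicit rule, which also computes weighted averages in the same pass. Let each score carry a vector $v_i\in\mathbb R^d$ and a factor $c_i>0$ that is a nondecreasing function of $w_i$. The target is
$$
o=\frac{\sum_ic_iA_i^\epsilon v_i}{\sum_ic_iA_i^\epsilon}. \tag{2}
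$$

**Forward Pass.** For a sequence $U=(U_1,\dots,U_{2m})$, let $\alpha^U(s)$ be any solution of
$$
\sum_{l=1}^m\big(sU_{j+l-1}+U_{j+l}\big)\alpha_l=U_j,\qquad j=1,\dots,m. \tag{3}
$$

> **Algorithm 1: One-pass SOFT top-$k$**
>
> **Require:** a stream of triples $(x_i,c_i,v_i)$, $\epsilon$, and integers $m>k$.
>
> 1. Accumulate $Z_j=\sum_iw_i^j$ and $U_j=\sum_ic_iw_i^j$ for $j\le2m$, and $V_j=\sum_ic_iw_i^jv_i$ for $j\le m$.
> 2. With $\hat S(s)=\sum_{j\le m}\alpha_j^Z(s)Z_j$, solve $\hat S(\hat s)=k(1-4\eta^2)$.
> 3. With $\alpha=\alpha^U(\hat s)$, return $\hat s$ and $\hat o=\sum_{j\le m}\alpha_jV_j\big/\sum_{j\le m}\alpha_jU_j$.

**Theorem 4.** *Algorithm 1 is well defined, and $\hat S$ is continuous and strictly decreasing. For any norm on $\mathbb R^d$,*
$$
\|A(\hat s)-A^\epsilon\|_1\le4k\eta^2,\qquad\|\hat o-o\|\le4\eta\max_i\|v_i\| .
$$

Step 2 can be done by bisection. Each evaluation takes $O(m^3)$ operations and does not touch the data.

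**Backward Pass.** Differentiating $S(s_*)=k$ gives
$$
\frac{dA^\epsilon}{d\mathcal X}=-\frac2\epsilon\Big(\mathrm{diag}(\omega)-\frac{\omega\omega^\top}{\mathbf 1^\top\omega}\Big),\qquad\omega_i=A_i^\epsilon(1-A_i^\epsilon).
$$
The derivative of the bracket in $\omega_i$ is $zz^\top$, where $z$ is the $i$-th unit vector minus $\omega/\mathbf 1^\top\omega$. Since $\|z\|_1\le2$, an $\ell_1$ error of $\delta$ in the output changes the Jacobian by at most $8\delta/\epsilon$, summed over all entries.

**Finite Precision.** The system (3) can be badly conditioned. A stable way to find the threshold uses the elementary symmetric polynomials $e_0,\dots,e_m$ of the weights, which carry the same information as $Z_1,\dots,Z_m$. They are updated by $e_j\leftarrow e_j+we_{j-1}$ and merged by convolution, with no subtraction.

**Proposition 2.** *Let $0<\delta<1$ and $L'=\ln(2k/\delta)$. There is $m=k+O(\sqrt{kL'}+L')$ with the following property. If $\tilde e_0,\dots,\tilde e_m$ have relative errors at most $\delta/(6k)$, then $\sum_{j=0}^m(j-k)\tilde e_js^{k-j}$ has a unique positive root $\hat s$, and $\|A(\hat s)-A^\epsilon\|_1\le\delta$.*

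Both results are proved in Appendix B.

## 4 $k$-NN and Top-$k$ Attention in One Pass

**Nearest neighbors.** In the classifier of Xie et al. (2020), $x_i$ is the distance from the query to the $i$-th template and $v_i$ is the template's one-hot label. The normalized vote is (2) with $c_i=1$. Templates can therefore be spread over any number of devices, and a single summation of the accumulators gives the vote over the whole training set.

**Attention.** Their top-$k$ attention weights the values by $\mathrm{softmax}(f+\ln A^\epsilon)$, where $f_i=-x_i$ are the alignment scores. This is (2) with $c_i=e^{f_i}=w_i^{\epsilon/2}$. Here $V_j/U_j$ is ordinary softmax attention with logits $(1+2j/\epsilon)f$. By Theorem 4, one top-$k$ attention head is an affine combination of
$$
m=k+\big\lceil\tfrac12\ln(4/\delta)\big\rceil
$$
ordinary heads, up to error $\delta\max_i\|v_i\|$. The coefficients are computed from $4m$ normalizers. The state has $(d+4)m$ numbers per query, for every sequence length.

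This size is close to necessary. Take $c_i=1$, $v_i\in[-1,1]^d$ and a sufficiently small $\ell_\infty$ error $\delta\le k^{-2}$. Theorem 3(b), applied with error $k\delta\le\sqrt\delta$, shows that any continuous summary needs $d\big(k+\Omega(L/\ln(2+L/k))\big)$ numbers.

## 5 Conjugate Gradient for Ridge Regression

If the $w_i$ are the eigenvalues of a matrix $Q\succeq0$, then $S(\lambda)=\mathrm{tr}\,Q(Q+\lambda I)^{-1}$ is the effective dimension $d_{\rm eff}$ of ridge regression. The proof of Theorem 1 also gives the following.

**Corollary 2.** *Let $d_{\rm eff}\le\kappa\le m$. In exact arithmetic, $m$ conjugate gradient steps on $(Q+\lambda I)x=y$ leave a relative error of at most $2\eta(\kappa,m)$ in the energy norm. For every $\kappa$ and $m$, some such system has relative error at least $e^{-2}\eta(\kappa,m)$.*

Thus $\lceil d_{\rm eff}+\frac12\ln(2/\delta)\rceil$ steps suffice, whatever the condition number. Chen et al. (2025, Corollary B.3) obtain $2d_{\rm eff}+O(\ln(1/\delta))$.

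## 6 Related Work

Recent work on differentiable top-$k$ has concentrated on running time. LapSum (Struski et al., 2025) replaces the logistic function by the Laplace distribution function. Fast LapSum (Antczak et al., 2026) brackets its threshold by sampling, retains the scores inside the bracket, and verifies the bracket in a further pass. Zhu et al. (2025) set the threshold from two order statistics and give up the constraint that the mass equals $k$. For entmax attention, Gonçalves et al. (2026) initialize the threshold from a histogram and then refine it. We know of no earlier bounds on the size of a mergeable summary (Agarwal et al., 2013) for SOFT top-$k$.

There is an elementary baseline. One can keep the $3k$ largest weights and expand the others, which are at most $s_*/2$, in a geometric series. This takes $3k+O(\ln(k/\delta))$ numbers. Plötz and Roth (2018) use $k$ successive softmaxes, but these define a different operator and each depends on the previous one. Elementary symmetric polynomials appear in the smooth top-$k$ loss of Berrada et al. (2018).

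The closest mathematical results concern what the first coefficients of a real-rooted polynomial determine. Barvinok (2018) uses a conformal map to approximate its value. In our setting, his number of coefficients grows with $\ln n$ and with $\sqrt{\max_iw_i/s_*}$, which can be exponential in $1/\epsilon$. Theorem 2 depends on neither quantity. Anari et al. (2018) study the largest root, and we borrow their pair of shifted Chebyshev polynomials for the lower bound in Theorem 2.

Several tools are classical. The use of the Borsuk–Ulam theorem against continuous encoders follows DeVore et al. (1989). The system (3) expresses the link between Gauss quadrature and conjugate gradients (Golub and Meurant, 2010). The reduction of worst-case convergence to $m+1$ eigenvalues appears in Greenbaum (1979), and superlinear bounds in terms of other spectral quantities appear in Axelsson and Kaporin (2000). The representation $T=\cosh(mG)$ in Lemma 1 is a comb map (Eremenko and Yuditskii, 2012).

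## 7 Discussion

**Why the range of the scores does not matter.** Approximating $w/(s+w)$ by polynomials on an interval requires a degree that grows with the interval. Here the approximation is needed only at the weights themselves. A very large weight uses one degree of freedom, but it also uses almost one unit of the budget $k$. Lemma 1 shows that this accounting holds for every configuration, and that Chebyshev points are the worst case up to a constant.

**Limitations.** The sharp bounds count real numbers, and our stable method has the larger overhead of Proposition 2. We do not know an efficient decoder that attains Theorem 2 from only $m$ normalizers. For arbitrary summaries, the overhead is determined only up to a constant factor. We have not treated the sorted operator or run experiments.

## Appendix A: Theoretical Guarantees

For $u_0>\dots>u_m\ge0$, let $b_j=1/(1+u_j)$ and
$$
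\ell_j=\prod_{l\ne j}\frac{1+u_l}{u_l-u_j}=\prod_{l\ne j}\frac{b_j}{b_j-b_l}. \tag{4}
$$
These are the Lagrange coefficients at $-1$. That is, $q(-1)=\sum_j\ell_jq(u_j)$ whenever $\deg q\le m$. In particular $\sum_j\ell_j=1$. The sign of $\ell_j$ is $(-1)^{m-j}$.

### A.1 Combinations of Softmaxes

We begin with the extremal inequality.

**Lemma 1.** *If $\sum_{j=0}^m u_j/(1+u_j)\le\kappa\le m$, then $\|\ell\|_1\ge1/(2\eta(\kappa,m))$.*

*Proof.* Let $T$ be the polynomial of degree at most $m$ with $T(-u_j)=(-1)^{m-j}$. Then $T(1)=\|\ell\|_1$, and
$$
T(s)=c\prod_{j=1}^m(s+\xi_j),\qquad c>0,\quad u_j<\xi_j<u_{j-1}.
$$
Consequently,
$$
\frac{T'(1)}{T(1)}\ge\sum_{j=0}^{m-1}\frac1{1+u_j}\ge m-\kappa. \tag{5}
$$

For $-1<y<1$, the alternation places all $m$ zeros of $T-y$ in $[-u_0,-u_m]$. By continuity, the same holds for $y=\pm1$. So $T$ omits $[-1,1]$ on the simply connected domain $\Omega=\mathbb C\setminus(-\infty,0]$, and $T>1$ on $(0,\infty)$. Take a logarithm of the branch of $T+\sqrt{T^2-1}$ that has modulus greater than one. This gives
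$$
T=\cosh(mG),
$$
where $G$ is holomorphic on $\Omega$, real on $(0,\infty)$, and has positive real part.

We claim that $|\mathrm{Im}\,G|<\pi$. With principal logarithms,
$$
mG-\ln2+\mathrm{Log}(1+e^{-2mG})=\ln c+\sum_j\mathrm{Log}(s+\xi_j),
$$
because both sides are holomorphic logarithms of $T$ that are real on $(0,\infty)$. The imaginary part of the right side lies in $(-m\pi,m\pi)$. At a point with $\mathrm{Im}\,G=\pm\pi$, that of the left side would be $\pm m\pi$. No such point exists, and the claim follows by connectedness.

Therefore $F(\zeta)=\sinh(G(\zeta^2)/2)$ maps the right half-plane into itself. The Schwarz–Pick lemma gives $|F'(1)|\le F(1)$, that is, $|G'(1)|\le\tanh(G(1)/2)$. By (5),
$$
m-\kappa\le mG'(1)\tanh(mG(1))\le m\tanh(G(1)/2).
$$
Hence $e^{G(1)}\ge(2m-\kappa)/\kappa$. Since $T(1)\ge e^{mG(1)}/2$, the lemma follows. ∎

For the lower bounds we use the points $u_j=\Lambda\cos^2(j\pi/2M)$, $0\le j\le M$, at which $T_M(1-2u/\Lambda)$ alternates between $\pm1$. Define $g>0$ by $\cosh g=1+2s/\Lambda$. Then $\prod_j(s+u_j)$ is a constant multiple of $\sinh g\,\sinh Mg$, and $s\,dg/ds=\tanh(g/2)$. Logarithmic differentiation gives
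$$
\sum_{j=0}^M\frac{u_j}{s+u_j}=M+1-\tanh(g/2)\,(\coth g+M\coth Mg)<\frac{2(M+1)}{e^g+1}. \tag{6}
$$

**Lemma 2.** *Let $0<\kappa\le m$.*

*(a) If finitely many $w_i\ge0$ satisfy $\sum_iw_i/(s+w_i)\le\kappa$, then some real polynomial $q$ of degree at most $m$ has $q(-s)=1$ and $\max_i|q(w_i)|\le2\eta(\kappa,m)$.*

*(b) There are $u_0>\dots>u_m>0$ with $\sum_ju_j/(1+u_j)<\kappa$ and $\|\ell\|_1<e^2/\eta(\kappa,m)$.*

*Proof.* (a) Rescale so that $s=1$. If there are at most $m$ distinct values, let $q$ vanish on them. Otherwise, apply Helly's theorem in the $m$-dimensional affine space $\{q:q(-1)=1\}$. It suffices to treat any $m+1$ distinct values $u_j$. For these, take $q(u_j)=\mathrm{sign}(\ell_j)/\|\ell\|_1$ and use Lemma 1.

(b) In (6), take $M=m$ and $s=1$, and choose $\Lambda$ so that $e^g=(2m+2-\kappa)/\kappa$. The sum is then less than $\kappa$, and
$$
\|\ell\|_1=\cosh(mg)<e^{mg}=\frac{(1+2/(2m-\kappa))^m}{\eta(\kappa,m)}\le\frac{e^2}{\eta(\kappa,m)}.
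$$
Both strict inequalities survive a small positive shift of the points. ∎

The polynomials of degree at most $m$ with $q(-s)=1$ are exactly
$$
q_\alpha(w)=1-(s+w)\sum_{j=1}^m\alpha_jw^{j-1},\qquad\alpha\in\mathbb R^m,
$$
and they satisfy
$$
A_i(s)-\sum_{j=1}^m\alpha_jw_i^j=A_i(s)\,q_\alpha(w_i). \tag{7}
$$

**Proof of Theorem 1.** Apply Lemma 2(a) and (7) at $s=s_*$, and set $\beta_j=\alpha_jZ_j$. For sharpness, take the weights of Lemma 2(b) with $\kappa=k$, and append further weights to make $S(1)=k$. Every $q$ with $q(-1)=1$ has $\max_j|q(u_j)|\ge1/\|\ell\|_1>e^{-2}\eta$. By (7), the $|q(u_j)|$ are relative errors. ∎

**Proof of Corollary 2.** The squared relative error of conjugate gradients is the minimum of $\sum_i\pi_iq(w_i)^2$ over $\deg q\le m$ and $q(-\lambda)=1$. Here $\pi$ is the distribution of the initial energy over the eigenvectors, which can be any probability vector. Lemma 2(a) gives the upper bound. For the lower bound, take $\lambda=1$, the eigenvalues of Lemma 2(b), and $\pi_j=|\ell_j|/\|\ell\|_1$. Cauchy–Schwarz gives $1\le\|\ell\|_1^2\sum_j\pi_jq(u_j)^2$. ∎

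### A.2 Recovering the Threshold

We need a weighted form of Lemma 1 in which the largest point is not charged to the budget.

**Lemma 3.** *Let $m>k$, and suppose that $\sum_{j=1}^mu_j/(1+u_j)=k-t$ with $t\ge0$. Then*
$$
\Big|\sum_{j=0}^m\ell_jb_j\Big|\le8e^{2-t}(r+1)^3\,\eta\sum_{j=0}^m|\ell_j|b_j .
$$

*Proof.* Let $W=\sum_j|\ell_j|b_j$ and $\sigma=\sum_{j\ge1}b_j=r+t$. By (4), $\sum_j\ell_jb_j$ is the divided difference of $b^{m+1}$ at $b_0,\dots,b_m$. It therefore equals $\sum_{j\ge0}b_j$, which lies in $(0,\sigma+1]$.

Put $\gamma=k/(m(\sigma+1))$. Consider the $m+1$ points whose $b$-values are $b_1/(1+\gamma),\dots,b_m/(1+\gamma)$ and $1$. Their sum in Lemma 1 is
$$
m-\frac{\sigma}{1+\gamma}\le k+\frac km-t\le m.
$$
By Lemma 1 and (1), their Lagrange coefficients $\ell'$ satisfy $\|\ell'\|_1\ge1/(2y)$, where $y=e^{2-2t}\eta$.

For $1\le j\le m$ we have $b_j/(b_j-b_0)>1$, so
$$
|\ell_j'|=\frac{b_j}{1+\gamma-b_j}\prod_{l\ge1,\,l\ne j}\frac{b_j}{|b_j-b_l|}\le\frac{|\ell_j|b_j}{\gamma}.
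$$
The new coefficients sum to one, which bounds the remaining coefficient by $1+W/\gamma$. Thus $1+2W/\gamma\ge1/(2y)$.

If $y\le1/4$, it follows that $W\ge\gamma/(8y)$, and hence
$$
\frac{|\sum_j\ell_jb_j|}{W}\le8y\,(\sigma+1)^2\,\frac mk .
$$
If $y>1/4$, this inequality holds because its left side is at most one. Finally, $m/k\le r+1$ and $\sigma+1\le(r+1)e^{t/2}$. ∎

**Lemma 4.** *Let $m>k$. If two blocks have the same $Z_1,\dots,Z_m$, and $S(s),\tilde S(s)\le k$, then $|S(s)-\tilde S(s)|\le44(r+1)^3\eta$.*

*Proof.* Rescale so that $s=1$. For $u>0$, let $N(u)=\#\{i:w_i>u\}$, define $\tilde N$ likewise, and put $\phi=N-\tilde N$. With $d\tau=du/(1+u)^2$,
$$
S(1)=\int N\,d\tau,\qquad\tilde S(1)=\int\tilde N\,d\tau,\qquad\int\phi(u)u^i\,du=0\quad(0\le i<m).
$$
Let $B=\int|\phi|\,d\tau$. Then $\int\min(N,\tilde N)\,d\tau\le k-B/2$.

*Alternating points.* Suppose that $\phi$ takes nonzero values of alternating sign at $u_0>\dots>u_m>0$. The counting function that is smaller at $u_{j+1}$ is the one that is larger at $u_j$. Both functions are nonincreasing and integer valued, so $\min(N,\tilde N)$ gains at least one from $u_j$ to $u_{j+1}$. Hence $\min(N,\tilde N)\ge j$ on $(0,u_j]$. Integrating against $\tau$ gives
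$$
\sum_{j=1}^m\frac{u_j}{1+u_j}\le k-\frac B2 .
$$
So Lemma 3 applies to these points, and its factor is at most
$$
\theta=8e^{2-B/2}(r+1)^3\eta.
$$

*Decomposition.* The function $\phi$ is a step function with bounded support. Consider an open interval on which it is a nonzero constant. The mean of $(1,u,\dots,u^{m-1},(1+u)^{-2})$ over the interval is a finite convex combination of its values there. We may therefore replace $\phi\,du$ by finitely many point masses $a_u$, each with the sign of $\phi(u)$, such that
$$
\sum_ua_uu^i=0\quad(i<m),\qquad\sum_u\frac{a_u}{(1+u)^2}=S(1)-\tilde S(1),\qquad\sum_u\frac{|a_u|}{(1+u)^2}=B .
$$

The vectors on these points with the same weak signs and $m$ vanishing moments form a pointed polyhedral cone. Write $a$ as a sum of vectors on its extreme rays. Each of these is supported on a minimal dependent set of Vandermonde columns, and so on exactly $m+1$ points. It is a multiple of $(\ell_j/b_j)_j$, because interpolating $(1+u)u^i$ at $-1$ gives $\sum_j(\ell_j/b_j)u_j^i=0$ for $i<m$. Its signs alternate, so $\phi$ alternates on its support.

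By the first step, each summand $a'$ satisfies
$$
\Big|\sum_u\frac{a'_u}{(1+u)^2}\Big|\le\theta\sum_u\frac{|a'_u|}{(1+u)^2}.
$$
The summands have consistent signs, so adding these inequalities gives $|S(1)-\tilde S(1)|\le\theta B$. The lemma follows from $Be^{-B/2}\le2/e$ and $16e<44$. ∎

**Proof of Theorem 2.** *Upper bound.* Let $\hat s$ be the supremum of the thresholds of all inputs with the given normalizers. It is at most $Z_1/k$. Since $s\tilde S(s)$ increases in $s$, any such input with threshold $\tilde s_*$ has
$$
k\tilde s_*/\hat s\le\tilde S(\hat s)\le k.
$$
Apply Lemma 4 at $\hat s$ to this input and the true one, and let $\tilde s_*\to\hat s$. We obtain $|S(\hat s)-k|\le44(r+1)^3\eta$, and Proposition 1 applies.

*Lower bound.* Let $M=m+1$ and $T(s)=T_M(1+2s)$. Consider the two inputs whose weights are the negatives of the zeros of $T\pm\frac12$. These polynomials differ only in their constant terms, so Newton's identities show that $Z_1,\dots,Z_m$ agree. The two functions $S$ are
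$$
S_\pm(s)=M-\frac{sT'(s)}{T(s)\pm\frac12}.
$$

Suppose that $|S_\pm(s)-k|\le\delta$ for a common $s$. We may assume $\delta\le k/(m+3)$, since otherwise $\delta\ge k/(3m)\ge\eta/3$. The weights of each input interlace the points in (6) with $\Lambda=1$. Hence $k-\delta<2(m+2)/(e^g+1)$, which gives $e^g<(2m+6-k)/k$. Therefore
$$
2\delta\ge S_+-S_-=\frac{M-S_+}{T-\frac12}\ge re^{-Mg}\ge\frac{rk}{k+2r+6}\,e^{-6}\eta\ge\frac{e^{-6}\eta}{9}.
$$
Since $18e^6<10^4$, the bound follows. ∎

### A.3 Arbitrary Summaries

**Proof of Theorem 3.** Put $h=k-p$, so that $M+h=m+1$. Let
$$
\Lambda=\frac p{2M}\le\frac12,\qquad T(s)=T_M(1+2s/\Lambda),\qquad\Delta=\frac14\Big(\frac\Lambda{72}\Big)^M.
$$
We must show that $\delta\ge\Delta/26$. Write $\|\cdot\|$ for the supremum norm on $[-\Lambda,0]$.

*An oscillation bound.* If $\deg R<M$ and $f=R/T$, then
$$
\max_{1\le s\le2}|f(s)-f(1)|\ge2\|R\|\Delta. \tag{8}
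$$
To see this, let $c=f(1)$. Chebyshev's minimal property gives $\|R-cT\|\ge|c|$, and the triangle inequality gives $\|R-cT\|\ge\|R\|-|c|$. Hence $\|R-cT\|\ge\|R\|/2$. Chebyshev's growth inequality gives
$$
\|R-cT\|\le T_M(4)\max_{[1,2]}|R-cT|\le8^M\max_{[1,2]}|R-cT|.
$$
Since $0<T\le(9/\Lambda)^M$ on $[1,2]$, (8) follows.

*A family of blocks.* Consider the pairs $(R,z)$ with $\deg R<M$, $\|R\|\le\frac12$ and $z\in[-1,1]^h$. They form a symmetric convex body of dimension $m+1$. Assign to each pair the block with the following weights:

- $M$ *small* weights, the negatives of the zeros of $T+R$, in increasing order;
- $h$ *large* weights $K^l2^{z_l}$, $l=1,\dots,h$.

By the alternation of $T$, the small weights are distinct and lie in $(0,\Lambda)$. The block thus depends continuously on $(R,z)$. We take $K$ large, and every $o(1)$ below is uniform in the parameters as $K\to\infty$.

For $s\ge1$, each block has $S(s)\le h+M\Lambda=k-p/2$. So for any $s_0\ge1$, there is a second block $\mathcal Y$ of $2k$ equal weights that puts the joint threshold at $s_0$. It has $p/2\le S_{\mathcal Y}(s_0)<k$.

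*Part (a).* By the Borsuk–Ulam theorem, two boundary points $\pm(R,z)$ have the same summary. Let $S_\pm$ be the functions $S$ of these two blocks. We claim that $|S_+(s_0)-S_-(s_0)|\ge\Delta$ for some $s_0\ge1$.

If some $|z_l|=1$, take $s_0=K^l$. The difference there has absolute value $\frac13+o(1)$. Otherwise $\|R\|=\frac12$. On $[1,2]$, the large weights contribute $o(1)$ to $S_+-S_-$. The small weights contribute $-s\psi'(s)$, where
$$
\psi=\ln\frac{T+R}{T-R}=2\,\mathrm{artanh}(R/T).
$$
By (8) and the mean value theorem, $|s\psi'(s)|\ge2\Delta$ somewhere on $[1,2]$. This proves the claim.

Relabel so that $S_+(s_0)\ge S_-(s_0)+\Delta$. Choose $\mathcal Y$ to put the threshold at $s_0$ for the minus block. With the plus block, the threshold is some $s_1>s_0$. The decoder receives the same data in both cases, so
$$
D:=S_{\mathcal Y}(s_0)-S_{\mathcal Y}(s_1)\le2\delta .
$$
If $D\ge\frac14$, we are done. Otherwise, on $[s_0,s_1]$ we have $S_{\mathcal Y}\ge p/4$, with all entries below $\frac12$. Since $-sS'=\sum_iA_i(1-A_i)$ for any block, this gives $-sS_{\mathcal Y}'\ge p/8$.

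On the same interval, the small weights contribute at most $p/2$ to $-sS_+'$. The large weights contribute at most $\frac12+o(1)$, because all but two of them are far from $s$. Thus $-sS_+'\le3p/2\le12(-sS_{\mathcal Y}')$. Integrating,
$$
\Delta\le(S_++S_{\mathcal Y})(s_0)-(S_++S_{\mathcal Y})(s_1)\le13D\le26\delta .
$$

*Part (b).* Fix the block with $R=0$ and $z=0$. By the Borsuk–Ulam theorem, two boundary points $\pm v$ of $[-1,1]^{(m+1)\times d}$ have the same summary. Give the second block zero vectors. Since it can put the threshold at any $s\ge1$, every coordinate $F(s)$ of $\sum_iA_i(s)v_i$ satisfies $|F(s)|\le\delta$ for $s\ge1$.

Choose a coordinate in which some $v_i$ equals $\pm1$. If $w_i=K^l$, then $|F(K^{l-1/2})-F(K^{l+1/2})|=1+o(1)$.

Otherwise $w_i=\Lambda\sin^2(\vartheta/2)$, where $\cos M\vartheta=0$ and $\pi/2M\le\vartheta<\pi$. The small weights contribute a function $R_1/T$ to $F$, with $\deg R_1<M$ and
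$$
|R_1(-w_i)|=w_i|T'(-w_i)|=M\tan(\vartheta/2)\ge\pi/4 .
$$
By (8), $F$ varies by at least $\frac\pi2\Delta-o(1)$ on $[1,2]$. In both cases $2\delta\ge\Delta$. ∎

## Appendix B: Analysis of the Algorithms

**Proof of Theorem 4.** Let $H_U(s)$ be the matrix of (3), and write $\alpha^\top U=\sum_{j\le m}\alpha_jU_j$. Expanding the square gives
$$
\sum_ic_iA_i(s)\,q_\alpha(w_i)^2=\sum_ic_iA_i(s)-2\alpha^\top U+\alpha^\top H_U(s)\alpha. \tag{9}
$$
So (3) is the system of normal equations for minimizing (9). It is solvable, and all solutions give the same values $q_\alpha(w_i)$.

*The threshold.* Taking $c_i=1$ in (9), we get
$$
\hat S(s)=\max_\alpha\big(2\alpha^\top Z-\alpha^\top H_Z(s)\alpha\big)=S(s)-\min_\alpha\sum_iA_i(s)\,q_\alpha(w_i)^2 .
$$
As a maximum of affine functions of $s$, $\hat S$ is convex. Also $0<\hat S\le S$. It is therefore continuous and decreases strictly to zero.

Lemma 2(a) gives $\hat S(s_*)\ge k(1-4\eta^2)>0$. Hence $\hat s$ exists, is unique, and is at least $s_*$. It follows that
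$$
k(1-4\eta^2)\le S(\hat s)\le k,
$$
which proves the first bound.

*The average.* Let $\pi$ be the probability vector with $\pi_i\propto c_iA_i(\hat s)$, and let $q=q_\alpha$ with $\alpha$ from step 3. By (3), (7) and (9), $\mathbb E_\pi q=\mathbb E_\pi q^2$. Call this value $\nu$. Since $S(\hat s)\le k$, Lemma 2(a) gives $\nu\le4\eta^2<1$.

By (7), $\hat o=\mathbb E_\pi[(1-q)v]/(1-\nu)$. Assume without loss of generality that $\max_i\|v_i\|=1$. Then
$$
\|\hat o-\mathbb E_\pi v\|\le\frac{\mathbb E_\pi|q-\nu|}{1-\nu}\le\sqrt{\frac\nu{1-\nu}} .
$$

It remains to compare $\pi$ with the probability vector $\pi^*_i\propto c_iA_i^\epsilon$. The ratio $\rho_i=A_i(\hat s)/A_i^\epsilon$ is at most one and is nondecreasing in $w_i$. Its mean under $A^\epsilon/k$ is at least $1-4\eta^2$. Since $c_i$ is also nondecreasing in $w_i$, Chebyshev's association inequality gives $\bar\rho:=\mathbb E_{\pi^*}\rho\ge1-4\eta^2$.

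From $\bar\rho\,\pi_i=\rho_i\pi_i^*\le\pi_i^*$ we get $\|\pi-\pi^*\|_1\le2(1-\bar\rho)\le8\eta^2$. Because $\eta\le e^{-2}$,
$$
\|\hat o-o\|\le\frac{2\eta}{\sqrt{1-4\eta^2}}+8\eta^2\le4\eta. \qquad ∎
$$

**Proof of Proposition 2.** Let $m>k$. The function in the statement decreases strictly from $+\infty$ to $-\infty$, so it has a unique positive root.

Let $J$ be a sum of independent Bernoulli variables with means $A_i(s)$. Then $\mathbb EJ=S(s)$ and $\mathbb P(J=j)\propto e_js^{-j}$. Writing $\tilde e_j=(1+\xi_j)e_j$, we see that the function has the same sign as
$$
\Psi(s)=\mathbb E\big[(J-k)(1+\xi_J)\mathbf 1(J\le m)\big].
$$

Suppose that $S(s)\le k+1$. Then $\mathbb E|J-k|\le3k$. Conditioning on each Bernoulli variable gives $\mathbb E[J\mathbf 1(J>m)]\le(k+1)\mathbb P(J\ge m)$. By Chernoff's bound,
$$
|\Psi(s)-(S(s)-k)|\le\frac\delta2+(k+1)\,e^{-(k+1)}\Big(\frac{e(k+1)}m\Big)^m .
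$$
The last term is at most $\delta/2$ for a suitable $m=k+O(\sqrt{kL'}+L')$. Then $\Psi\ge0$ where $S=k+\delta$, and $\Psi\le0$ where $S=k-\delta$. The root lies between these two points, and Proposition 1 completes the proof. ∎
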